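\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fp}{\mathfrak{p}}
\DeclareMathOperator{\Ker}{Ker}

\begin{document}

\title{Folded state models for (multivariate) linear differential systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract}. Consider a linear differential system in $n\geq 2$ independent variables, with $q$ signals and with $p$ observability indices whose sum is $\delta$. Let $\mu$ be the number of states of its minimal proper KW-model, in the sense of Lomadze. We introduce folded models and prove that the system has a proper one with at most $\delta+24\sqrt{q\mu\ln n}$ states. For $p\leq q$ this is at most $26\sqrt{q\mu\ln n}$. Once a combinatorial frame and a normalization are fixed, the model is unique up to similarity. For generic systems with $p\leq q$ and equal indices, or with $p\leq q/2$, its number of states is within a factor $64n\sqrt{\ln n}$ of the minimum over all first order models, proper or not.

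\medskip

{\bf Key words}. Linear differential system, state model, proper representation, observability indices, minimality.

\section{Introduction}

In what follows, $\F$ is $\mathbb{R}$ or $\mathbb{C}$, and $n\geq 2$ and $q\geq 1$ are integers. We use indeterminates $s=(s_1,\ldots,s_n)$ and a homogenizing indeterminate $s_0$. The signal space $\mathcal U$ consists either of all smooth functions or of all distributions on $\mathbb{R}^n$ with values in $\F$, and $s_k$ acts on it as the partial derivative $\partial_k$.

A linear differential system is a set $\B=\Ker R(\partial)\subseteq \mathcal U^q$, where $R$ is a polynomial matrix. We ask how few state variables suffice to describe $\B$ by a {\em model}, that is, by an equation
\begin{equation}\label{model}
K_1\partial_1x+\cdots+K_n\partial_nx-Lx=Mw
\end{equation}
with constant coefficients. The behavior of the model is the set of those $w$ for which (\ref{model}) has a solution $x$. The model is {\em proper} if the matrix
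$$[\,s_1K_1+\cdots+s_nK_n-s_0L\ \ \ M\,]$$
is regular at infinity (see Section 2).

For ordinary differential equations the answer is classical, and the smallest model is unique up to similarity (Willems \cite{W}). In several variables, first order representations of various kinds have been constructed by Zerz \cite{Z}, Oberst \cite{O2} and Lomadze \cite{L2}, among others. Our starting point is Lomadze's theorem on KW-models, which are the models whose pencil is a direct sum of multivariate Jordan pencils \cite[Theorems 2 and 3]{L3}. It says that if $\B$ has observability indices $d_1,\ldots,d_p$, then its smallest proper KW-model is unique up to similarity and has $\mu$ states and $\nu$ equations, where
\begin{equation}\label{munu}
\mu=\sum_{i=1}^p\frac{nd_i}{d_i+1}\binom{n+d_i}{n},\qquad \nu=\sum_{i=1}^p\binom{n+d_i}{n}.
\end{equation}

We show that properness and uniqueness can be had with far fewer states. Put $\delta=d_1+\cdots+d_p$. Replacing the Jordan structure by another one, we obtain what we call folded models, and we prove that every system has a proper folded model with $\kappa$ states and $\kappa+p$ equations, where
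$$
\kappa\leq \min\big\{\nu-p,\ \ \delta+24\sqrt{q\mu\ln n}\,\big\}
$$
(Theorem \ref{main}). In particular $\kappa<\mu$ whenever $\mu>0$. If $p\leq q$, then $\kappa\leq 26\sqrt{q\mu\ln n}$. For arbitrary $p$, and for fixed $n$ and $q$, one has $\kappa=O(\mu^{n/(2n-1)})$. The model is unique up to similarity once two conventions have been fixed: a combinatorial frame, chosen in terms of $n$, $q$ and the indices alone, and a normalization of the equations. Thus the bijection between systems and similarity classes of models is retained.

We also bound from below the number of states in {\em any} model of a generic system with $p\leq q$ (Theorem \ref{lower}). No structure, properness or limit on the number of equations is assumed here. It follows that, for generic systems with $p\leq q$ and equal indices, or with $p\leq q/2$, the number $\kappa$ exceeds the true minimum by a factor of at most $64n\sqrt{\ln n}$. In the case of equal indices, for fixed $n\geq 3$ and $\nu/q\to\infty$, the factor is at most $2+o(1)$.

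The idea of gaining a square root by splitting each monomial into two factors goes back to Paterson and Stockmeyer \cite{PS}. Lovett \cite{Lov} showed that a polynomial of degree $d$ can be computed with $\binom{n+d}{n}^{1/2}(nd)^{O(1)}$ multiplications. The work closest to ours is that of Boralevi, van Doornmalen, Draisma, Hochstenbach and Plestenjak \cite{B}. For fixed $n$, they construct uniform determinantal representations of the optimal order $d^{n/2}$, and they also treat matrix polynomials. The two-block shape of our models comes from Proposition 5.2 of that paper. Three further things are needed here.

(i) The model has to be proper, also for overdetermined systems, whereas the direct analog of the representations in \cite{B} is not proper even for one equation (Section 5).

(ii) One splitting has to serve equations of all orders at once, with no loss depending on these orders and only a small loss in $n$ (Lemma \ref{frame}).

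(iii) The lower bound has to cover models with arbitrarily many equations, whose states need not be determined by $w$. We reduce it to a count of transcendence degrees, a standard device in algebraic complexity.

We write $S=\F[s]$ and $T=\F[s_0,s]$, and $\eps_1,\ldots,\eps_n$ for the unit vectors in $\mathbb{Z}_+^n$. For $0\leq k\leq n$, let $\Delta_k(d)$ be the set of multi-indices $\alpha\in\mathbb{Z}_+^n$ of order $|\alpha|\leq d$ with $\alpha_{k+1}=\cdots=\alpha_n=0$, and let $\Delta(d)=\Delta_n(d)$. The cardinality of $\Delta_k(d)$ is denoted by $N(k,d)$. It equals $\binom{k+d}{k}$ for $d\geq 0$ and $0$ for $d<0$. For $k\geq 1$ and $d\geq 0$,
\begin{equation}\label{pascal}
N(k,d)=N(k-1,d)+N(k,d-1),\qquad N(k-1,d)=\frac{k}{k+d}\,N(k,d).
\end{equation}

\section{Preliminaries}

Elements of $S^k$ and $T^k$ are written as rows, and $\langle H\rangle$ stands for the module generated by the rows of a matrix $H$. The commutative algebra that we use can be found in \cite{E}.

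The $S$-module $\mathcal U$ is an injective cogenerator (Ehrenpreis, Malgrange, Palamodov, Oberst; see \cite{O1}). This means that, for every matrix $R$ over $S$, the following hold.

(F1) If $r$ is a row and $r(\partial)$ vanishes on $\Ker R(\partial)$, then $r\in\langle R\rangle$.

(F2) The equation $R(\partial)x=y$ is solvable if and only if $g(\partial)y=0$ for all rows $g$ with $gR=0$.

A matrix $H$ over $T$ is {\em row-homogeneous} if each row consists of forms of one and the same degree. As in \cite{L3}, a matrix $H$ is {\em regular at infinity} if
$$s_0f\in\langle H\rangle\ \Longrightarrow\ f\in\langle H\rangle.$$
For a system $\B$, let $I(\B)$ be the graded submodule of $T^q$ spanned by the homogeneous rows $h$ such that $h(1,\partial)$ vanishes on $\B$.

\begin{lem}\label{sat}
Let $H$ be row-homogeneous and let $\B=\Ker H(1,\partial)$. Then $H$ is regular at infinity if and only if $\langle H\rangle=I(\B)$.
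\end{lem}
{\em Proof}. By (F1), a homogeneous row $h$ lies in $I(\B)$ exactly when $h(1,s)\in\langle H(1,s)\rangle$. This happens exactly when $s_0^kh\in\langle H\rangle$ for some $k\geq 0$. $\quad\Box$

\medskip

The {\em observability indices} $d_1,\ldots,d_p$ of $\B$ are the degrees of a minimal system of homogeneous generators of $I(\B)$. By the lemma, they are the row degrees of a minimal proper kernel representation in the sense of \cite{L1,L3}. The letters $\delta,\mu,\nu$ keep the meaning given to them in the Introduction. From (\ref{munu}) we get
\begin{equation}\label{easy}
\mu=\sum_i d_i\,N(n-1,d_i+1)\leq n\nu,\qquad
\nu-p\leq\sum_{d_i>0}N(n,d_i)\leq\frac{2\mu}{n}.
\end{equation}
The inequality for $\nu-p$ is strict if $\mu>0$, and so $\nu-p<\mu$ in that case.

\begin{lem}\label{delta}
Every system satisfies $\delta\leq\sqrt{p\mu}$ and $\delta\leq nq\,(\mu/q)^{n/(2n-1)}$.
\end{lem}
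{\em Proof}. Since $n\geq 2$, (\ref{easy}) gives $\mu\geq\sum d_i^2$. The first bound now follows from the Cauchy--Schwarz inequality.

For the second, we may assume that $\mu>0$. The module $\bar I=I(\B)/s_0I(\B)$ is a graded submodule of $S^q$, and its minimal generators have degrees $d_1,\ldots,d_p$. Since $s_1\bar I_{j-1}\subseteq \bar I_j$, at most $\dim\bar I_j-\dim\bar I_{j-1}$ of them have degree $j$. Hence the number of indices $d_i\leq j$ is at most $\dim \bar I_j\leq qN(n-1,j)$.

Let $\tau>0$. We have just seen that at most $q\tau$ indices satisfy $N(n-1,d_i)\leq\tau$. Each of them is at most $(n-1)\tau^{1/(n-1)}$, because $N(n-1,d)\geq (d/(n-1))^{n-1}$. By (\ref{easy}), the remaining indices add up to at most $\mu/\tau$. Now take $\tau=(\mu/q)^{(n-1)/(2n-1)}$. $\quad\Box$

\section{Frames}

A finite set $A\subseteq\mathbb{Z}_+^n$ will be called a {\em tree} if for every nonzero $\alpha\in A$ there is a $k$ with $\alpha-\eps_k\in A$. A nonempty tree contains $0$; such sets are called connected to $0$ in \cite{B}. We put
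$$A^+=\{0\}\cup(A+\Delta(1)).$$

A {\em frame} is a sequence of trees $\Phi=(A;B_0,B_1,\ldots)$ such that, for every $d\geq 0$,
\begin{equation}\label{fr}
\{0,\eps_n,2\eps_n,\ldots,d\eps_n\}\subseteq B_d\subseteq\Delta(d)\subseteq A^++B_d.
\end{equation}

{\em Example 1}. The {\em trivial} frame has $A=\emptyset$ and $B_d=\Delta(d)$.

\medskip

In the models of the next section, $A$ is paid for once per signal, and $B_d$ once per equation of order $d$. We therefore look for frames in which $|A|\cdot|B_d|$ is close to $N(n,d)$. When $d$ is large, a tiling by boxes achieves this.

\begin{lem}\label{box}
Let $r_1,\ldots,r_{n-1}$ be positive integers, let $\sigma=\sum(r_k-1)$, and let
$$Q=\{\alpha\in\mathbb{Z}_+^n \mid \alpha_k<r_k \text{ for } k<n,\ \alpha_n=0\}.$$
For every $d\geq 0$ there is a tree $B$ containing $0,\eps_n,\ldots,d\eps_n$ such that $B\subseteq\Delta(d)\subseteq Q+B$ and
$$|B|\leq(1+\theta)e^{\theta}\,\frac{N(n,d)}{|Q|},\qquad\text{where } \theta=\frac{n\sigma}{d+1}.$$
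\end{lem}
{\em Proof}. Let $B'$ consist of the $\beta\in\Delta(d)$ with $r_k\mid\beta_k$ for all $k<n$. The sets $\beta+Q$ with $\beta\in B'$ are disjoint, cover $\Delta(d)$ and lie in $\Delta(d+\sigma)$. Thus $|B'|\leq N(n,d+\sigma)/|Q|$. For the same reason, at most $N(n-1,d+\sigma)/|Q|$ elements of $B'$ have $\beta_n=0$.

For each nonzero $\beta\in B'$ with $\beta_n=0$, choose $k$ with $\beta_k>0$ and adjoin to $B'$ the $r_k-1\leq\sigma$ lattice points lying strictly between $\beta-r_k\eps_k$ and $\beta$. The result is a tree $B$ with the required inclusions. By (\ref{pascal}), $|B|\leq(1+\theta)N(n,d+\sigma)/|Q|$. Finally,
$$\frac{N(n,d+\sigma)}{N(n,d)}=\prod_{k=1}^n\Big(1+\frac{\sigma}{d+k}\Big)\leq e^\theta.\quad\Box$$

For $d$ much smaller than $n\sigma$ this estimate is poor. The next lemma enlarges the box so that all orders are handled efficiently.

\begin{lem}\label{frame}
For every real $t\geq 1$ there is a frame such that
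$$|A|\leq 12\,t\,n\ln n\qquad\text{and}\qquad |B_d|\leq d+1+\frac{6N(n,d)}{t}\quad\text{for all } d\geq 0.$$
\end{lem}
{\em Proof}. {\em Step 1: definition of $A$}. Let $\rho=\lfloor t^{1/(n-1)}\rfloor$. Start with $r_1=\cdots=r_{n-1}=\rho$, and raise these numbers to $\rho+1$ one at a time until their product is at least $t$. Each step at most doubles the product. So, in the notation of Lemma \ref{box},
$$t\leq|Q|\leq 2t,\qquad \sigma\leq|Q|\leq 2t,\qquad \sigma\leq(n-1)\rho.$$
Put $b=n\sigma$. Let $r(k,j)$ be the least of the numbers $1,2,4,\ldots$ that is at least $N(k,j)/t$. Then $r(k,j')$ divides $r(k,j)$ for $j'\leq j$.

Let $C$ consist of $0$ and of the nonzero $\alpha\in\Delta_{n-1}(b)$ that satisfy
$$N(k-1,|\alpha|)\leq t\qquad\text{and}\qquad r(k,|\alpha|)\mid\alpha_k,$$
where $\alpha_k$ is the last nonzero coordinate of $\alpha$. Observe that
\begin{equation}\label{small}
\Delta_k(j)\subseteq C\quad\text{whenever } k\leq n-1,\ j\leq b \text{ and } N(k,j)\leq t.
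\end{equation}
Let $D$ consist of the points $j\eps_1$ with $1\leq j\leq b$ and the points $j\eps_k$ with $1\leq j\leq t$ and $2\leq k\leq n-1$. We set $A=Q\cup C\cup D$.

The set $Q\cup D$ is a tree. Let $\alpha\in C$ have last nonzero coordinate $\alpha_k$. If $\alpha_l>0$ for some $l<k$, then $\alpha-\eps_l\in C$. Otherwise $\alpha=j\eps_k$. This point lies in $D$, because $j\leq b$ and, for $k\geq 2$, $j<N(k-1,j)\leq t$. Hence $A$ is a tree.

{\em Step 2: the size of $A$}. We have $|Q|+|D|\leq 2t+2nt+(n-2)t=3nt$. Let $a\geq 0$ be the largest integer with $N(n-1,a)\leq t$. At most $t$ elements of $C$ have order $\leq a$.

Fix $j$ with $a<j\leq b$, and let $k$ be the largest integer with $1\leq k\leq n-1$ and $N(k-1,j)\leq t$. All elements of $C$ of order $j$ lie in $\Delta_k(j)$ and satisfy $r(k,j)\mid\alpha_k$. If $k=1$, they lie in $D$. Suppose that $k\geq 2$. The set $\Delta_k(j)$ has $N(k-1,j)$ elements of order exactly $j$, and $N(k-2,j-i)$ of them have $\alpha_k=i$. The latter number does not increase with $i$. By (\ref{pascal}), the number of elements of order $j$ in $C$ is therefore at most
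$$N(k-2,j)+\frac{N(k-1,j)}{r(k,j)}\leq t\,\frac{k-1}{k-1+j}+t\,\frac{k}{k+j}\leq\frac{2nt}{n+j}.$$
Further,
$$\rho^{n-1}\leq t<N(n-1,a+1)=\binom{n+a}{n-1}\leq\Big(\frac{e(n+a)}{n-1}\Big)^{n-1}.$$
Hence $b\leq n(n-1)\rho\leq en(n+a)$, and $(n+b)/(n+a)\leq 1+en\leq n^3$. It follows that $\sum_{a<j\leq b}1/(n+j)\leq 3\ln n$. Altogether,
$$|A|\leq t\,(3n+1+6n\ln n)\leq 12\,t\,n\ln n.$$

{\em Step 3: the trees $B_d$}. For $d>b$ we take the tree of Lemma \ref{box}. Here $\theta\leq 1$, and so $|B_d|\leq 2eN(n,d)/t\leq 6N(n,d)/t$.

To treat $d\leq b$, we construct for $1\leq k\leq n-1$ and $0\leq j\leq b$ a tree $B(k,j)$ with
$$B(k,j)\subseteq\Delta_k(j)\subseteq A^++B(k,j),\qquad |B(k,j)|\leq\max\{1,\,2N(k,j)/t\}.$$
We use induction on $k+j$ and distinguish three cases.

Suppose that $N(k-1,j)\leq t$; this includes the cases $k=1$ and $j=0$. Every $\alpha\in\Delta_k(j)$ with $r(k,j)\mid\alpha_k$ then lies in $C$, by the definition of $C$ if $\alpha_k>0$ and by (\ref{small}) if $\alpha_k=0$. So we can take $B(k,j)=\{i\eps_k\mid 0\leq i<r(k,j),\ i\leq j\}$.

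Suppose that $N(k-1,j)>t$ and $N(k,j-1)\leq t$. Then $\Delta_k(j)\subseteq A^+$ by (\ref{small}), and we take $B(k,j)=\{0\}$.

Suppose that both numbers exceed $t$. We take
$$B(k,j)=B(k-1,j)\cup\big(\eps_k+B(k,j-1)\big).$$
The inclusions hold because $\Delta_k(j)=\Delta_{k-1}(j)\cup(\eps_k+\Delta_k(j-1))$, and the bound on the size follows from (\ref{pascal}).

For $d\leq b$ we now put
$$B_d=\bigcup_{j=0}^d\big((d-j)\eps_n+B(n-1,j)\big).$$
This is a tree that satisfies (\ref{fr}). Since $\sum_{j=0}^dN(n-1,j)=N(n,d)$, it has at most $d+1+2N(n,d)/t$ elements. $\quad\Box$

\medskip

For the asymptotic estimate we need a thinned box. The lattice device used to obtain it is that of \cite[Theorem 4.5]{B}.

\begin{lem}\label{thin}
Let $n\geq 3$. For every integer $r\geq 1$ there is a frame such that, for all $d$,
$$|A|\leq\frac{r^{n-1}}{n-1}+nr^{n-2},\qquad |B_d|\leq\exp\Big(\frac{2n^2r}{d+1}\Big)\frac{N(n,d)}{r^{n-1}}.$$
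\end{lem}
{\em Proof}. Take $Q$ and the trees $B_d$ from Lemma \ref{box}, with all $r_k=r$. Let $A$ consist of the $\alpha\in Q$ for which
$$\alpha_1\cdots\alpha_{n-1}=0\qquad\text{or}\qquad\sum_{k=2}^{n-1}(k-1)\alpha_k\equiv 0\pmod{n-1}.$$
This is a tree: one can lower $\alpha_1$ if it is positive, and any positive coordinate if $\alpha_1=0$. If $\alpha\in Q\setminus A$, the sum is congruent to $k-1$ for some $k$ with $2\leq k\leq n-1$, and then $\alpha-\eps_k\in A$. Thus $Q\subseteq A^+$.

At most $(n-1)r^{n-2}$ points satisfy the first condition. The second one determines $\alpha_2$ modulo $n-1$ from the other coordinates, so at most $r^{n-2}(1+r/(n-1))$ points satisfy it. $\quad\Box$

\section{Folded models and their behaviors}

We write the model (\ref{model}) as a pair $(P,M)$, where $P=s_1K_1+\cdots+s_nK_n-s_0L$. The columns of $P$ correspond to the states and its rows to the equations. Models $(P,M)$ and $(P',M')$ are {\em similar} if $P'V=UP$ and $M'=UM$ for some invertible constant matrices $U$ and $V$. Similar models have the same behavior.

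Fix a frame $\Phi$. The {\em parent} of a nonzero $\alpha\in A^+$ is $\bar\alpha=\alpha-\eps_k$, where $k$ is the least index for which this point is in $A$. Likewise, the parent $\bar\beta$ of a nonzero $\beta\in B_d$ is taken in $B_d$. For each $\gamma\in\Delta(d)$, select the pair $(\alpha,\beta)\in A^+\times B_d$ with $\alpha+\beta=\gamma$ in which $\beta$ is lexicographically least. Let $\Pi_d$ be the set of selected pairs. Finally, put
$$z=s_0+s_1.$$

Let $H$ be a row-homogeneous matrix with $q$ columns and with nonzero rows $h_1,\ldots,h_l$ of degrees $a_1,\ldots,a_l$. Since $T=\F[z,s]$, there are unique constant rows $c_{i\alpha\beta}\in\F^q$ such that
\begin{equation}\label{exp}
h_i=\sum_{(\alpha,\beta)\in\Pi_{a_i}}c_{i\alpha\beta}\,z^{a_i-|\alpha|-|\beta|}s^{\alpha+\beta}.
\end{equation}

As states we take a column $x_\alpha$ of $q$ variables for each $\alpha\in A$, and one variable $y_{i\beta}$ for each $i$ and each nonzero $\beta\in B_{a_i}$. We use the abbreviations
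$$y_{i0}=0,\qquad u_0=w,\qquad u_\alpha=s^{\alpha-\bar\alpha}x_{\bar\alpha}\quad(0\neq\alpha\in A^+).$$
Consider the following linear expressions in the states and $w$, with coefficients in $T$:
\begin{align*}
E_\alpha&=zx_\alpha-u_\alpha &&(\alpha\in A),\\
E_{i\beta}&=zy_{i\beta}-\sum_{\gamma\in B_{a_i}:\ \bar\gamma=\beta}s^{\gamma-\beta}y_{i\gamma}-\sum_{\alpha:\ (\alpha,\beta)\in\Pi_{a_i}}c_{i\alpha\beta}u_\alpha &&(\beta\in B_{a_i}).
\end{align*}
The coefficients of the states are linear forms, and those of $w$ are constants. Stacked together, the expressions therefore have the form $Px-Mw$, where $x$ is the column of all states.

We call $\Sigma_\Phi(H)=(P,M)$ a {\em folded model}, or a {\em $\Phi$-model}. It has
\begin{equation}\label{size}
m=q|A|+\sum_{i=1}^l(|B_{a_i}|-1)
\end{equation}
states and $m+l$ equations. The $l$ rows that come from $E_{10},\ldots,E_{l0}$ will be called the {\em root rows}.

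\medskip

{\em Example 2}. Let $n=2$, $q=l=1$ and $h_1=\sum c_{jk}z^{d-j-k}s_1^js_2^k$. Take $A=\{j\eps_1\mid 0\leq j<d\}$ and $B_d=\{k\eps_2\mid 0\leq k\leq d\}$. The model has $2d$ states, while a KW-model of index $d$ has $d(d+2)$.

\begin{lem}\label{kernel}
Let $(P,M)=\Sigma_\Phi(H)$. There is a matrix $G$ over $T$ with $GP=0$ and $GM=H$ such that the rows of $G$, $G(0,s)$ and $G(1,s)$ are bases of the left kernels of $P$, $P(0,s)$ and $P(1,s)$, respectively.
\end{lem}
{\em Proof}. Let $\equiv$ denote congruence modulo $T$-linear combinations of the components of the $E_\alpha$. For nonzero $\alpha\in A^+$ we have $zu_\alpha\equiv s^{\alpha-\bar\alpha}u_{\bar\alpha}$. By induction, $z^{|\alpha|}u_\alpha\equiv s^\alpha w$ for all $\alpha\in A^+$.

In the sum $\sum_\beta z^{a_i-|\beta|}s^\beta E_{i\beta}$, the two occurrences of each state $y_{i\beta}$ cancel. Since $|\alpha|+|\beta|\leq a_i$ for $(\alpha,\beta)\in\Pi_{a_i}$, formula (\ref{exp}) gives
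$$\sum_{\beta\in B_{a_i}}z^{a_i-|\beta|}s^\beta E_{i\beta}=-\sum_{(\alpha,\beta)\in\Pi_{a_i}}z^{a_i-|\beta|}s^\beta c_{i\alpha\beta}u_\alpha\equiv-h_iw.$$
So there is a row $g_i$ with $g_iP=0$ and $g_iM=h_i$, whose entry at the $i$th root row is $z^{a_i}$ and whose entries at the other root rows are zero. Let $G$ have the rows $g_1,\ldots,g_l$.

The rest of the argument is the same over $T$ and after either of the substitutions $s_0=0$ and $s_0=1$. In the three cases $z$ equals $s_0+s_1$, $s_1$ and $1+s_1$. Because $n\geq 2$, it is always a prime that does not divide $s_n$.

The entries at the root rows show that the $g_i$ are linearly independent. Let $gP=0$, and let $f_{i\beta}$ be the entry of $g$ corresponding to $E_{i\beta}$. The state $y_{i\beta}$ occurs only in $E_{i\beta}$ and $E_{i\bar\beta}$, so its column yields
$$zf_{i\beta}=s^{\beta-\bar\beta}f_{i\bar\beta}.$$
We apply this along the chain $\eps_n,2\eps_n,\ldots,a_i\eps_n$, which lies in $B_{a_i}$ by (\ref{fr}). We find that $z^{a_i}$ divides $s_n^{a_i}f_{i0}$, and hence divides $f_{i0}$. After subtracting a combination of the $g_i$, we may assume that $g$ vanishes at all root rows.

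The other rows of $P$ form a square matrix. Order the $x_\alpha$ by increasing $|\alpha|$, and after them the $y_{i\beta}$ by decreasing $|\beta|$. Order the rows in the same way. The matrix is then triangular, with $z$ everywhere on the diagonal. Hence $g=0$. $\quad\Box$

\begin{thm}\label{behavior}
The behavior of $\Sigma_\Phi(H)$ is $\Ker H(1,\partial)$.
\end{thm}
{\em Proof}. By (F2) and Lemma \ref{kernel}, the equation $P(1,\partial)x=Mw$ is solvable if and only if $G(1,\partial)Mw=0$. It remains to recall that $GM=H$. $\quad\Box$

\medskip

{\em Remark}. The triangular submatrix also shows that $w$ determines the state up to a trajectory annihilated by $(1+\partial_1)^m$. Thus no state of a folded model remains free when $w$ is given. By contrast, the pencil of the minimal proper KW-model has $\mu$ columns and rank only $\nu-p$.

\section{Properness}

The statement about $P(0,s)$ in Lemma \ref{kernel} lets us pass regularity at infinity from the equations to the model. The rows of $H$ may satisfy arbitrary relations.

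\begin{thm}\label{proper}
The model $\Sigma_\Phi(H)$ is proper if and only if $H$ is regular at infinity.
\end{thm}
{\em Proof}. By Lemma \ref{kernel}, a row $v$ lies in $\langle H\rangle$ exactly when $(0,v)$ lies in $\langle[P\ M]\rangle$. So properness implies that $H$ is regular at infinity.

Conversely, let $H$ be regular at infinity, and let $s_0(u,v)=g[P\ M]$. Then $g(0,s)P(0,s)=0$. By Lemma \ref{kernel}, we can write $g=fG+s_0g'$ with rows $f$ and $g'$ over $T$. It follows that
$$u=g'P,\qquad s_0(v-g'M)=fH.$$
By the hypothesis, $v-g'M=f'H$ for some $f'$. Hence $(u,v)=(g'+f'G)[P\ M]$. $\quad\Box$

\medskip

{\em Remark}. The choice of $z$ matters. A nonsingular square matrix is regular at infinity exactly when $s_0$ does not divide its determinant. For $q=l=1$, the proof of Lemma \ref{kernel} gives $\det[P\ M]=\pm z^{m-a_1}h_1$. With $z=s_0$ we would get a determinantal representation of $\pm h_1(1,s)$ of the type constructed in \cite{B}. As a model, it fails to be proper as soon as $m>a_1$.

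\section{Minimality}

For a system $\B$, let $m(\B)$ be the least number of states in any model whose behavior is $\B$. We first estimate this number from below.

Let $1\leq p\leq q$ and $d_1,\ldots,d_p\geq 1$. We say that $\B$ is {\em generic of type} $(d_1,\ldots,d_p)$ if $\B=\Ker H(1,\partial)$ for a row-homogeneous $p\times q$ matrix $H$ with these row degrees whose $q\sum N(n,d_i)$ coefficients are algebraically independent over $\mathbb{Q}$. The coefficient vectors that fail this condition form a set of measure zero.

For such an $H$, the matrix $H(0,s)$ has full row rank. Thus $s_0f=gH$ forces $s_0$ to divide $g$, and $H$ is regular at infinity. By Lemma \ref{sat}, its rows form a basis of $I(\B)$. So $d_1,\ldots,d_p$ are the observability indices of $\B$, and $H$ has $q\nu$ coefficients.

\begin{thm}\label{lower}
Let $\B$ be generic of type $(d_1,\ldots,d_p)$. If $\B$ is the behavior of a model with $m$ states, then
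$$(n-1)m^2+(np+q+1)m\ \geq\ q(\nu-p)-\sum_{i,j}N(n,d_i-d_j).$$
\end{thm}
{\em Proof}. In this proof $P$ stands for the dehomogenized pencil $P(1,s)$. Put $J=\langle H(1,s)\rangle$ and $W=\langle[P\ M]\rangle$. By (F1) and (F2),
\begin{equation}\label{elim}
J=\{gM\mid gP=0\}=\{v\in S^q\mid(0,v)\in W\}.
\end{equation}
This equality is all that we use. It persists under extension of scalars, so we may take $\F=\mathbb{C}$. It also persists if we delete a column of $P$ that depends on the others over $\mathbb{C}(s)$, and this lowers $m$. We may therefore assume that $P$ has rank $m$. Then $W$ has rank $m+p$.

{\em Step 1: reduction to $m+p$ equations}. Let $\mathcal P$ be the finite nonempty set of associated primes of $S^q/J$. Since $J$ is free, the Auslander--Buchsbaum formula shows that they have height at most one. So, for $\fp\in\mathcal P$, the ring $S_\fp$ is a field or a discrete valuation ring, and $W_\fp$ is free of rank $m+p$.

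By Nakayama's lemma, the constant matrices $Z$ with $m+p$ rows for which the rows of $Z[P\ M]$ generate $W_\fp$ form a nonempty Zariski open set. Choose $Z$ in all these sets, and put
$$[P'\ M']=Z[P\ M],\qquad J'=\{gM'\mid gP'=0\}.$$
Then $P'$ has rank $m$, and (\ref{elim}) shows that $J'_\fp=J_\fp$ for $\fp\in\mathcal P$. A finitely generated module embeds in the product of its localizations at its associated primes. Consequently
\begin{equation}\label{recover}
J=\bigcap_{\fp\in\mathcal P}(S^q\cap J_\fp)=\bigcap_{\fp\in\mathcal P}(S^q\cap J'_\fp).
\end{equation}

{\em Step 2: the parameters of the reduced model}. Choose $\lambda\in\mathbb{Q}^n$ at which $P'$ has rank $m$, and write $P'=P_0+\sum_k(s_k-\lambda_k)P_k$. A similarity does not change $J'$. We may thus assume that $P_0$ is the identity matrix with $p$ zero rows below it and, after a conjugation, that the upper $m\times m$ block of $P_1$ is in Jordan form.

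Let $\Bbbk$ be the algebraic closure in $\mathbb{C}$ of the field generated by the entries of $P_1,\ldots,P_n$ and $M'$. Its transcendence degree over $\mathbb{Q}$ satisfies
\begin{equation}\label{trdeg}
\begin{aligned}
\operatorname{trdeg}\Bbbk&\leq m+pm+(n-1)m(m+p)+q(m+p)\\
&=(n-1)m^2+(np+q+1)m+pq.
\end{aligned}
\end{equation}

{\em Step 3: recovery of the system}. Say that a submodule of $S^q$ is defined over $\Bbbk$ if it is generated by rows with coefficients in $\Bbbk$. Extension of scalars is exact. Hence $J'$ is defined over $\Bbbk$, and so is any finite intersection of submodules defined over $\Bbbk$.

Because $\Bbbk$ is algebraically closed, prime ideals of $\Bbbk[s]$ stay prime over $\mathbb{C}$, and primary submodules stay primary. Thus $J'$ has a primary decomposition whose components are all defined over $\Bbbk$. The module $S^q\cap J'_\fp$ is the intersection of the components whose primes are contained in $\fp$. By (\ref{recover}), $J$ is defined over $\Bbbk$.

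By Lemma \ref{sat}, dehomogenization identifies the component of degree $d$ of $\langle H\rangle$ with the space of elements of $J$ of degree at most $d$. So each component has a basis with coefficients in $\Bbbk$. From these bases we can select a minimal system of generators of $\langle H\rangle$, and its degrees are necessarily $d_1,\ldots,d_p$. Hence $H=UH'$, where $H'$ has coefficients in $\Bbbk$ and $U_{ij}$ is a form of degree $d_i-d_j$. The matrix $U$ has $\sum_{i,j}N(n,d_i-d_j)$ coefficients, while the $q\nu$ coefficients of $H$ are algebraically independent. Therefore
$$q\nu\leq\operatorname{trdeg}\Bbbk+\sum_{i,j}N(n,d_i-d_j),$$
and (\ref{trdeg}) gives the assertion. $\quad\Box$

\medskip

We turn to existence and uniqueness. The following example shows that uniqueness requires a structural condition of some kind.

\medskip

{\em Example 3}. For $c\in\F$, the model
$$\partial_1x=0,\qquad \partial_2x+cx=w$$
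has behavior $\Ker\partial_1$. It is proper, since $\det[P\ M]=s_1$, and it has the least possible number of states. Different values of $c$ give non-similar models, because the linear span of the entries of $P$ is invariant under similarity.

\medskip

Give each homogeneous component of $T^q$ the Euclidean or Hermitian inner product for which its monomial basis is orthonormal. Call a row-homogeneous matrix $H$ {\em normalized} if, for every $d$, its rows of degree $d$ are linearly independent and are orthogonal to all elements of degree $d$ in the module generated by its rows of lower degree. In that case the model $\Sigma_\Phi(H)$ is also called normalized.

For a system $\B$ with observability indices $d_1,\ldots,d_p$, put
$$\kappa_\Phi(\B)=q|A|+\sum_{i=1}^p(|B_{d_i}|-1),\qquad\kappa(\B)=\min_\Phi\kappa_\Phi(\B).$$
The number $\kappa(\B)$, and the set of frames that attain it, depend only on $n$, $q$ and the indices. The following is our main result.

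\begin{thm}\label{main}
Let $\B$ be an arbitrary linear differential system in $n\geq 2$ variables.

(a) For every frame $\Phi$, the system $\B$ is the behavior of a normalized proper $\Phi$-model, and this model is unique up to similarity. It has $\kappa_\Phi(\B)$ states and $\kappa_\Phi(\B)+p$ equations. No proper $\Phi$-model of $\B$ has fewer states or fewer equations.

(b) We have
$$\kappa(\B)\leq\min\big\{\nu-p,\ \ \delta+24\sqrt{q\mu\ln n}\,\big\}.$$
\end{thm}
{\em Proof}. (a) Put $I=I(\B)$. By Theorems \ref{behavior} and \ref{proper} and Lemma \ref{sat}, $\Sigma_\Phi(H)$ is a proper model of $\B$ if and only if $\langle H\rangle=I$.

{\em Existence and minimality}. Let $V_d$ be the orthogonal complement of $\sum_{k=0}^ns_kI_{d-1}$ in $I_d$. A matrix $H$ is normalized and satisfies $\langle H\rangle=I$ exactly when, for every $d$, its rows of degree $d$ form a basis of $V_d$. Such matrices exist, and their rows are minimal systems of generators of $I$. Their row degrees are thus $d_1,\ldots,d_p$, and (\ref{size}) gives the size of the model. Every system of homogeneous generators of $I$ contains a minimal one. So (\ref{size}) also shows that no proper $\Phi$-model of $\B$ is smaller.

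{\em Uniqueness}. Let $H$ and $H'$ be two such matrices. Then $H'=UH$ for an invertible constant matrix $U$ that combines only rows of equal degree. The coefficients in (\ref{exp}) are related by $c'_{i\alpha\beta}=\sum_jU_{ij}c_{j\alpha\beta}$. The invertible change of states
$$x'_\alpha=x_\alpha,\qquad y'_{i\beta}=\sum_jU_{ij}y_{j\beta}$$
gives $E'_\alpha=E_\alpha$ and $E'_{i\beta}=\sum_jU_{ij}E_{j\beta}$. Hence the two models are similar.

(b) The trivial frame gives $\kappa(\B)\leq\nu-p$. Put
$$t=\frac1n\sqrt{\frac{\mu}{q\ln n}}.$$
If $t<1$, then (\ref{easy}) yields $\nu-p\leq 2\mu/n=2t\sqrt{q\mu\ln n}$, and we are done. If $t\geq 1$, we take the frame of Lemma \ref{frame}. Indices equal to zero contribute nothing, since $B_0=\{0\}$. Using (\ref{easy}) again, we obtain
$$\kappa(\B)\leq 12\,q\,t\,n\ln n+\delta+\frac6t\cdot\frac{2\mu}{n}=\delta+24\sqrt{q\mu\ln n}.\quad\Box$$

For each finite multiset of indices, fix a frame that attains the minimum in the definition of $\kappa$. Call a normalized proper model $\Sigma_\Phi(H)$ {\em standard} if $\Phi$ is the frame fixed for the row degrees of $H$. These row degrees are the observability indices of the behavior, so Theorem \ref{main} has the following consequence.

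\begin{cor}
Taking the behavior is a bijection from the similarity classes of standard models onto the linear differential systems. The standard models of $\B$ have $\kappa(\B)$ states.
\end{cor}

\begin{cor}\label{root}
If $p\leq q$, then $\kappa(\B)\leq 26\sqrt{q\mu\ln n}$. With no restriction on $p$,
$$\kappa(\B)\leq(n+24\sqrt{\ln n})\;q\,(\mu/q)^{n/(2n-1)}.$$
\end{cor}
{\em Proof}. The first bound, and the second one for $\mu\geq q$, follow from Theorem \ref{main}(b) and Lemma \ref{delta}. For $\mu<q$, the second bound follows from $\kappa(\B)\leq\nu-p\leq\mu$. $\quad\Box$

\begin{cor}\label{opt}
Let $\B$ be generic of type $(d_1,\ldots,d_p)$, so that $p\leq q$. If the $d_i$ are all equal, or if $p\leq q/2$, then
$$m(\B)\leq\kappa(\B)\leq 64\,n\sqrt{\ln n}\;m(\B).$$
\end{cor}
{\em Proof}. Let $\Lambda$ be the right-hand side in Theorem \ref{lower}. Note that $\nu\geq 3p$. If the indices are equal, then $\Lambda=q(\nu-p)-p^2\geq q(\nu-2p)\geq q\nu/3$. If $p\leq q/2$, the inequality $N(n,d_i-d_j)\leq N(n,d_i)-1$ gives $\Lambda\geq(q-p)(\nu-p)\geq q\nu/3$.

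Since $np+q+1\leq 2nq$, the number $m=m(\B)$ satisfies $nm^2+2nqm\geq q\nu/3$. Hence
$$m\geq\sqrt{\frac{q\nu}{6n}}\qquad\text{or}\qquad m\geq\frac{\nu}{12n}.$$
In the first case we use $\kappa(\B)\leq 26\sqrt{qn\nu\ln n}$, which follows from Corollary \ref{root} and (\ref{easy}), together with $26\sqrt6<64$. In the second case we use $\kappa(\B)\leq\nu$. $\quad\Box$

\begin{cor}
Fix $n\geq 3$. Let $\B$ range over generic systems of type $(d,\ldots,d)$, where $p\leq q$ and $d$ vary in such a way that $\nu/q\to\infty$. Then
$$(1-o(1))\sqrt{\frac{q\nu}{n-1}}\ \leq\ m(\B)\ \leq\ \kappa(\B)\ \leq\ (2+o(1))\sqrt{\frac{q\nu}{n-1}}.$$
\end{cor}
{\em Proof}. Put $\xi=m(\B)/q$. Dividing the inequality of Theorem \ref{lower} by $q^2$, we get $(n-1)\xi^2+2n\xi\geq\nu/q-2$. This gives the lower bound.

For the upper bound, let $r=\lceil((n-1)\nu/q)^{1/(2n-2)}\rceil$, so that $r\to\infty$. Since $\nu/q\leq N(n,d)$, we have $d\to\infty$ and $r=O(d^{n/(2n-2)})=o(d)$. The frame of Lemma \ref{thin} therefore gives
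$$\kappa(\B)\leq(1+o(1))\Big(\frac{qr^{n-1}}{n-1}+\frac{\nu}{r^{n-1}}\Big).$$
Each of the two terms is asymptotic to $\sqrt{q\nu/(n-1)}$. $\quad\Box$

\medskip

{\em Example 4}. Consider one scalar equation of order $20$ in four variables. Its minimal proper KW-model has $40480$ states. Take $A=\Delta_2(19)$, let $B_{20}$ consist of the $\beta\in\Delta(20)$ with $\beta_1=\beta_2=0$, and let $B_d=\Delta(d)$ for $d\neq 20$. The resulting proper folded model has $210+230=440$ states. If the equation is generic, every model of it has at least $59$ states, by Theorem \ref{lower}.

\section{Concluding remark}

Folded models classify linear differential systems by proper first order equations, as KW-models do. For $p\leq q$ and fixed $n$ they lower the number of states from $\mu$ to $O(\sqrt{q\mu})$, and for the generic systems of Corollary \ref{opt} their size has the optimal order among all models. The price is that the frame and the normalization depend on the coordinates. For $p>q$ we have proved the upper bounds only, and we do not know whether the term $\delta$ in Theorem \ref{main} is needed when $p$ is much larger than $q$.

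\end{document}
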